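# A Short Proof of Local Convergence of the SAA Nonlinear Lagrange Algorithm for Stochastic Minimax Problems

Claude

*Autonomous unpublished manuscript*

A direct proof is given of the theorem of He, Nie, and Wang that their sample average nonlinear Lagrange algorithm converges with probability one to a Kuhn-Tucker pair of a stochastic minimax problem. The setting is that of their analysis. The pair satisfies strict complementarity, linear independence, and second-order sufficiency. The subproblems are solved on a small ball, the initial multiplier is close to the optimal one, and the controlling parameter is small. The hypotheses of the uniform law of large numbers hold, including a continuity condition which they use tacitly and which cannot be dropped. The Cauchy-Schwarz inequality leads to a contraction estimate for the $\chi^2$-divergence of the multipliers, so no convergence theory for the deterministic algorithm is needed. The estimate is uniform in the iteration number, and the sample size and the iteration number may tend to infinity in any manner.

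## 1. Introduction

This paper concerns the problem

$$\min_{x\in\mathbb R^n}F(x),\qquad F(x)=\max_{i\in I}g_i(x),\qquad g_i(x)=\mathbb E[f_i(x,\omega)],\tag{1}$$

where $I=\{1,\dots,m\}$ and $\omega$ is a random vector. Write $\Gamma=\{u\in\mathbb R^m\mid u\ge0,\ \sum_iu_i=1\}$. The nonlinear Lagrange function of Zhang and Tang [1], with multiplier $u\in\Gamma$ and controlling parameter $t>0$, is

$$G(x,u,t)=t\ln\sum_{i\in I}u_ie^{g_i(x)/t}.\tag{2}$$

A sample $\omega^1,\dots,\omega^N$ gives its sample average approximation (SAA)

$$\widehat G_N(x,u,t)=t\ln\sum_{i\in I}u_ie^{\widehat g_{N,i}(x)/t},\qquad \widehat g_{N,i}(x)=\frac1N\sum_{j=1}^Nf_i(x,\omega^j).\tag{3}$$

He, Nie, and Wang [2] proposed an algorithm that alternates between minimizing (3) and updating $u$. Their main result, Theorem 8 in [2], is its local convergence with probability one to a Kuhn-Tucker (K-T) pair, under the assumptions recalled in Section 2.

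Their proof, the only one known to us, has two stages. The first shows that each sampled iterate tends to the corresponding iterate of the exact algorithm. It uses the uniform law of large numbers, a consistency theorem for SAA minimizers [3], and an induction. The second stage quotes the convergence of the exact algorithm from Theorem 3.1 of He and Nie [4], and all use of the optimality conditions lies inside that theorem. Classical proofs of such results apply the implicit function theorem to a perturbed K-T system, uniformly in the parameter; see Bertsekas [5] and, for minimax problems, Polyak [6].

We replace both stages by one estimate for one sampled step,

$$\|x-x^*\|^2+\chi(u^+)\le C\big(t\,\chi(u)+\varepsilon/t\big),$$

valid for small $t$ when $\chi(u)\le1$ and $\varepsilon\le t^2$. Here $(x,u^+)$ is the output of the step from $u$, $\chi$ is a $\chi^2$-divergence from the optimal multiplier, and $\varepsilon$ is the uniform sampling error. The only result quoted, beyond elementary calculus, is the uniform law of large numbers. The argument needs no implicit function theorem, no inverse of a K-T matrix, no uniqueness or consistency of subproblem solutions, and no comparison with exact iterates.

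Several ingredients are known. Quadratic growth of the augmented Lagrangian is central to the local analyses of Fernández and Solodov [7] and Hang and Sarabi [8]. Measuring the multipliers of the exponential method by a divergence is familiar from the convex theory of Tseng and Bertsekas [9]. The matrix argument in Lemma 3 is the Finsler-Debreu lemma [10]. Inequality (9) is the case $\alpha=2$ of the Rényi bound of Atar, Chowdhary, and Dupuis [11, Corollary 2.4]. Our contribution is to observe that this inequality carries quadratic growth from the optimal multiplier to nearby ones, with a loss small enough to give a contraction.

Section 2 contains the assumptions and the growth inequality. Section 3 states the algorithm and proves its convergence. Section 4 gives two examples concerning the hypotheses, and Section 5 concludes.

## 2. Preliminaries

Let $(x^*,u^*)$ be the K-T pair under study, and let $S(z,\delta)$ be the closed Euclidean ball with center $z$ and radius $\delta$. Put

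$$L(x,u)=\sum_{i\in I}u_ig_i(x),\qquad B=\{i\in I\mid g_i(x^*)=F(x^*)\},\qquad J=I\setminus B,$$

and $f=(f_1,\dots,f_m)^T$. The assumptions of [2] are as follows, for some $\delta_0>0$.

(A1) Each $g_i$ is of class $C^2$ on $\mathbb R^n$.

(A2) There is an integrable $\phi$ such that, for each $x\in S(x^*,\delta_0)$, $\|f(x,\omega)\|\le\phi(\omega)$ with probability one.

(A3) $\omega^1,\omega^2,\dots$ are independent copies of $\omega$.

(A4) $u^*\in\Gamma$, $\nabla_xL(x^*,u^*)=0$, and $u_i^*=0$ for $i\in J$.

(A5) $u_i^*>0$ for $i\in B$.

(A6) The vectors $\binom{1}{\nabla g_i(x^*)}$, $i\in B$, are linearly independent.

(A7) $y^T\nabla_x^2L(x^*,u^*)y>0$ whenever $y\ne0$ and $\nabla g_i(x^*)^Ty=0$ for all $i\in B$.

The proof in [2] applies Theorem 7.48 of [3], which has one further hypothesis.

(A0) For each $x\in S(x^*,\delta_0)$, $f(\cdot,\omega)$ is continuous at $x$ with probability one.

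We list it explicitly, since the theorem is false without it (Example 2).

Subtracting a common constant from all the $f_i$ affects neither the assumptions nor the iterates. We therefore assume that $F(x^*)=0$, which gives $G(x^*,u,t)\le0$ for all $u\in\Gamma$.

**Definition 1.** For $u\in\Gamma$ with $u_i>0$ for all $i\in B$, set

$$\chi(u)=\sum_{i\in B}\frac{(u_i^*)^2}{u_i}-1=\sum_{i\in B}\frac{(u_i-u_i^*)^2}{u_i}+\sum_{i\in J}u_i.\tag{4}$$

For all other $u\in\Gamma$, set $\chi(u)=\infty$.

The two expressions agree by expanding the squares. Since $u_i\le1$, the second shows that $\|u-u^*\|^2\le\chi(u)$.

**Lemma 2** (uniform law of large numbers; see [3, Theorem 7.48]). *Under (A0), (A2), and (A3),*

$$\varepsilon_N:=\max_{i\in I}\ \sup_{x\in S(x^*,\delta_0)}|\widehat g_{N,i}(x)-g_i(x)|\longrightarrow0\quad\text{with probability one.}$$

Two elementary facts about $G$ will be used. First, the weights $v_i=u_ie^{(g_i(x)-G(x,u,t))/t}$ form a vector $v\in\Gamma$, and differentiation gives

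$$\begin{aligned}\nabla_xG&=p:=\sum_{i\in I}v_i\nabla g_i(x),\\ \nabla_x^2G&=\sum_{i\in I}v_i\nabla^2g_i(x)+\frac1t\Big(\sum_{i\in I}v_i\nabla g_i(x)\nabla g_i(x)^T-pp^T\Big).\end{aligned}\tag{5}$$

Second, Jensen's inequality for the concave function $z\mapsto z^{\tau/s}$ gives

$$s\ln\sum_{i\in I}w_ie^{a_i/s}\le\tau\ln\sum_{i\in I}w_ie^{a_i/\tau}\qquad(w\in\Gamma,\ a\in\mathbb R^m,\ 0<\tau\le s).\tag{6}$$

**Lemma 3.** *Under (A1), (A4), (A5), and (A7), there are $c,s,\delta_1>0$ such that*

$$c\|x-x^*\|^2\le G(x,u,t)+t\chi(u)\tag{7}$$

*for all $x\in S(x^*,\delta_1)$, $u\in\Gamma$, and $0<t\le s/2$.*

*Proof.* By (5) and (A4), the function $G(\cdot,u^*,s)$ has value $0$, gradient $0$, and Hessian $H+Q/s$ at $x^*$, where

$$H=\nabla_x^2L(x^*,u^*),\qquad Q=\sum_{i\in B}u_i^*\nabla g_i(x^*)\nabla g_i(x^*)^T.$$

This Hessian is positive definite for some $s>0$. Otherwise there would be unit vectors $y_j$ with $y_j^THy_j+j\,y_j^TQy_j\le0$ for $j=1,2,\dots$. Since $Q$ is positive semidefinite, a cluster point $y$ would satisfy $y^TQy=0$ and $y^THy\le0$, contrary to (A5) and (A7).

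Fix such an $s$. Taylor's formula and (6) give $c,\delta_1>0$ with

$$c\|x-x^*\|^2\le G(x,u^*,s)\le G(x,u^*,2t)\qquad(x\in S(x^*,\delta_1),\ 0<t\le s/2).\tag{8}$$

We may assume that $\chi(u)<\infty$. By the Cauchy-Schwarz inequality,

$$\Big(\sum_{i\in B}u_i^*e^{g_i(x)/(2t)}\Big)^2\le\Big(\sum_{i\in I}u_ie^{g_i(x)/t}\Big)\Big(\sum_{i\in B}\frac{(u_i^*)^2}{u_i}\Big).\tag{9}$$

Applying $t\ln$ to both sides yields $G(x,u^*,2t)\le G(x,u,t)+t\ln(1+\chi(u))$. Together with (8) and $\ln(1+\chi)\le\chi$, this proves (7). □

From now on, $\delta$ is any number in $(0,\min\{\delta_0,\delta_1\}]$ so small that, for some $\gamma>0$,

$$g_i\le-\gamma\ \text{ on }X:=S(x^*,\delta)\quad(i\in J),\qquad\chi\le1\ \text{ on }\Gamma\cap S(u^*,\delta).\tag{10}$$

By continuity, every sufficiently small $\delta$ qualifies.

## 3. The SAA Nonlinear Lagrange Algorithm and Its Convergence

We recall Algorithm 5 of [2] in the form analyzed there. The subproblems are posed on $X$ (see Example 1) and are understood to have minimizers, as they do when the sample functions are continuous. The stopping test is omitted, since the theorem concerns the infinite sequence.

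**Algorithm 4.**

*Step 1.* Take $t>0$, a sample size $N$, and $\widehat u_N^{(0)}=u^{(0)}\in\Gamma$. Put $k=0$.

*Step 2.* Let $\widehat x_N^{(k)}$ be any minimizer of $\widehat G_N(\cdot,\widehat u_N^{(k)},t)$ over $X$.

*Step 3.* Put

$$\widehat u_{N,i}^{(k+1)}=\frac{\widehat u_{N,i}^{(k)}\,e^{\widehat g_{N,i}(\widehat x_N^{(k)})/t}}{\sum_{j\in I}\widehat u_{N,j}^{(k)}\,e^{\widehat g_{N,j}(\widehat x_N^{(k)})/t}},\qquad i\in I.\tag{11}$$

*Step 4.* Increase $k$ by one and repeat from Step 2.

We first estimate a single step. The estimate is deterministic and requires no regularity of the approximating functions.

**Theorem 5.** *Under (A1) and (A4)–(A7), there are $C>0$ and $t_0\in(0,1)$ with the following property. Let $0<t\le t_0$, let $u\in\Gamma$ satisfy $\chi(u)\le1$, and let functions $\widehat g_i$ satisfy $|\widehat g_i-g_i|\le\varepsilon\le t^2$ on $X$. Suppose that $x$ minimizes $\widehat G=t\ln\sum_iu_ie^{\widehat g_i/t}$ over $X$, and put $u_i^+=u_ie^{(\widehat g_i(x)-\widehat G(x))/t}$. Then*

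$$\|x-x^*\|^2+\chi(u^+)\le C\eta,\qquad\text{where }\eta=t\chi(u)+\varepsilon/t.\tag{12}$$

*Proof.* Start with $t_0=\min\{1/2,s/2\}$; it will be decreased twice. The constants in $O(\cdot)$ depend only on the $g_i$, the pair $(x^*,u^*)$, and $\delta$. Note that $\eta\le2t\le1$. Write $G(y)$ for $G(y,u,t)$, and let $v$ and $p$ be as in (5) at the point $x$.

Replacing $g_i$ by $\widehat g_i$ multiplies each summand in (2) by a factor between $e^{-\varepsilon/t}$ and $e^{\varepsilon/t}$. Hence $|\widehat G-G|\le\varepsilon$ on $X$, and so

$$G(x)\le G(y)+2\varepsilon\qquad(y\in X).\tag{13}$$

For the same reason, $u_i^+=v_ie^{\theta_i}$ with $|\theta_i|\le2\varepsilon/t\le2\eta\le2$, and so

$$u_i^+-v_i=O(\eta)\qquad(i\in I).\tag{14}$$

(a) *The point $x$ and the inactive weights.* Taking $y=x^*$ in (13) gives $G(x)\le2\varepsilon$. Thus (7) yields

$$c\|x-x^*\|^2\le2\varepsilon+t\chi(u)\le2\eta.\tag{15}$$

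Inequality (7) also gives $G(x)\ge-t$. By (10), (4), and $e^{-\gamma/t}\le t/\gamma$, it follows that

$$\sum_{i\in J}v_i\le e^{1-\gamma/t}\sum_{i\in J}u_i\le\frac e\gamma\,t\chi(u)=O(\eta).\tag{16}$$

(b) *The gradient.* We use the usual gradient-step argument. By (5), there is an $M>0$, independent of $u$ and of $t\le1$, such that $\|\nabla G\|\le M$ and $\|\nabla^2G\|\le M/t$ on $X$. Let $y=x-(t/M)p$. By (15), $\|y-x^*\|\le2\sqrt{t/c}+t$, so $y\in X$ if $t_0$ is small enough. Taylor's formula gives $G(y)\le G(x)-t\|p\|^2/(2M)$. Comparing with (13), we obtain

$$\|p\|^2\le4M\varepsilon/t=O(\eta).\tag{17}$$

(c) *The active weights.* By (A4) and $\sum_iv_i=1$,

$$\sum_{i\in B}(v_i-u_i^*)\binom{1}{\nabla g_i(x^*)}=\binom{0}{p+\sum_{i\in I}v_i\big(\nabla g_i(x^*)-\nabla g_i(x)\big)}-\sum_{i\in J}v_i\binom{1}{\nabla g_i(x^*)}.$$

The gradients $\nabla g_i$ are Lipschitz on $X$, so the right side is $O(\sqrt\eta)$ by (15)–(17). Assumption (A6) now gives $v_i-u_i^*=O(\sqrt\eta)$ for $i\in B$.

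By (14) and (16), we conclude that $u_i^+-u_i^*=O(\sqrt\eta)$ for $i\in B$ and $u_i^+=O(\eta)$ for $i\in J$. Since $\eta\le2t_0$, decreasing $t_0$ once more ensures that $u_i^+\ge u_i^*/2$ for $i\in B$. The second expression in (4) then gives $\chi(u^+)=O(\eta)$. With (15), this proves (12). □

Iterating this estimate gives Theorem 8 of [2], together with an error bound.

**Theorem 6.** *Assume (A0)–(A7). For every sufficiently small $\delta>0$, there are $C>0$ and $\widehat t\in(0,1)$ with $C\widehat t\le1/2$ such that Algorithm 4 has the following properties for all $u^{(0)}\in\Gamma\cap S(u^*,\delta)$ and $t\in(0,\widehat t\,)$.*

(i) *If $\varepsilon_N\le t^2$, then for every $k\ge0$*

$$\|\widehat x_N^{(k)}-x^*\|^2+\|\widehat u_N^{(k+1)}-u^*\|^2\le(Ct)^{k+1}+2C\varepsilon_N/t.\tag{18}$$

(ii) *With probability one, $(\widehat x_N^{(k)},\widehat u_N^{(k)})\to(x^*,u^*)$ as $\min\{N,k\}\to\infty$.*

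*Proof.* (i) Take $C$ and $t_0$ from Theorem 5, and set $\widehat t=\min\{t_0,1/(2C)\}$ and $\chi_k=\chi(\widehat u_N^{(k)})$. We show by induction that

$$\chi_k\le\min\{1,\ (Ct)^k+2C\varepsilon_N/t\}.$$

For $k=0$ this follows from (10). If it holds for $k$, Theorem 5 gives

$$\|\widehat x_N^{(k)}-x^*\|^2+\chi_{k+1}\le Ct\chi_k+C\varepsilon_N/t.$$

The right side is at most $2Ct\le1$. Because $Ct\le1/2$, it is also at most $(Ct)^{k+1}+2C\varepsilon_N/t$. This completes the induction, and (18) follows from $\|u-u^*\|^2\le\chi(u)$.

(ii) By Lemma 2, $\varepsilon_N\to0$ with probability one. On that event, (18) holds for all large $N$ and all $k$, and its right side tends to zero as $\min\{N,k\}\to\infty$. □

**Remark 7.** The exceptional null set does not depend on $u^{(0)}$, on $t$, or on the choice of minimizers. Theorem 8 of [2] asserts no rate. Bound (18) gives a factor $O(\sqrt t)$ per step in norm, up to the sampling error. We do not reprove the sharper factor $O(t)$ that [2] quotes from [4] for the exact algorithm.

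The proof of the main theorem is now complete. In [2] the limit in $N$ is taken first, and one may ask whether this inner limit exists on its own. The following supplement, which is not used above, confirms that it does.

**Proposition 8.** *In Theorem 6, $\widehat t$ can be chosen so that, with probability one, $\lim_{N\to\infty}(\widehat x_N^{(k)},\widehat u_N^{(k)})$ exists for every $k$. Consequently $\lim_{k\to\infty}\lim_{N\to\infty}(\widehat x_N^{(k)},\widehat u_N^{(k)})=(x^*,u^*)$ with probability one.*

*Proof.* Let $\chi(u)\le1$, let $x$ and $x'$ minimize $G(\cdot,u,t)$ over $X$, and let $v$ be the weights at $x$. By (12) and (17) with $\varepsilon=0$, we have $(x,x',v)=(x^*,x^*,u^*)+O(\sqrt t)$ and $p=0$. Hence the function

$$\psi(y)=s\ln\sum_{i\in I}v_ie^{(g_i(y)-g_i(x))/s}$$

and its gradient vanish at $x$. Its Hessian is continuous in $(x,y,v)$ and equals $H+Q/s$ at $(x^*,x^*,u^*)$. For small $\widehat t$, the Hessian is therefore positive definite on the segment $[x,x']$. But (6) gives $\psi(x')\le G(x',u,t)-G(x,u,t)=0$, so $x'=x$.

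Now suppose that $\varepsilon_N\to0$ and that $\widehat u_N^{(k)}$ has a limit $u$, as it does for $k=0$. Then $\chi(u)\le1$, because the set $\{\chi\le1\}$ is closed. By (13), every cluster point of $\widehat x_N^{(k)}$ minimizes $G(\cdot,u,t)$ over the compact set $X$. This minimizer is unique, so $\widehat x_N^{(k)}$ converges, and by (11) so does $\widehat u_N^{(k+1)}$. Induction and Theorem 6(ii) finish the proof. □

## 4. Examples

Two examples show that the conventions taken from the proof in [2] cannot be omitted. In both, $n=m=1$ and $(x^*,u^*)=(0,1)$, so that $\widehat G_N=\widehat g_{N,1}$.

**Example 1** (the subproblems must be local). Step 2 of Algorithm 5 in [2] is printed as a minimization over $\mathbb R^n$, although its analysis uses $S(x^*,\delta)$. Let $f(x,\omega)=x^2-3x^3+x^4$. Assumptions (A0)–(A7) hold. Every minimizer over $\mathbb R$ has value at most $f(2,\omega)=-4$, so such minimizers cannot tend to $0$.

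**Example 2** ((A0) cannot be dropped). Let $\omega$ be uniform on $[0,1]$. Use its binary digits to define independent fair signs $\sigma_x(\omega)\in\{-1,1\}$ indexed by $x\in\mathbb Q$, and put $\sigma_x=0$ for irrational $x$. Let $h(0)=0$ and $h(x)=2^{\lceil\log_2|x|\rceil}$ for $x\ne0$, and define

$$f(x,\omega)=x^2+\big(x^2+h(x)\big)\sigma_x(\omega).$$

Then $\mathbb E[f(x,\omega)]=x^2$ and $|f(x,\omega)|\le2x^2+2|x|$, so (A1)–(A7) hold.

Fix any $\delta>0$. On $[-\delta,\delta]$ we have $\widehat g_{N,1}(x)\ge-h(x)\ge-h(\delta)$. The interval $(h(\delta)/2,\delta]$ contains infinitely many rationals. At each of them, independently, all $N$ sampled signs equal $-1$ with probability $2^{-N}$, and in that case $\widehat g_{N,1}=-h(\delta)$ there. Thus, with probability one, the minimum $-h(\delta)$ is attained for every $N$. Every minimizer then has $h(x)=h(\delta)$, hence $|x|>\delta/2$, and the iterates do not tend to $0$.

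## 5. Conclusions

Under (A0)–(A7), local convergence of the SAA nonlinear Lagrange algorithm follows from the growth inequality (7), a one-step estimate, and the uniform law of large numbers. The growth inequality controls the primal point and the inactive multipliers, and linear independence controls the active multipliers. The sampling error enters as an additive term in a contraction, so it does not accumulate over the iterations.
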